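# Sharp Margin Bounds for Boosted Stumps under AUC, KS and Precision at k

Claude

*Autonomous unpublished manuscript*

## Abstract

ExactBoost optimizes margin-adjusted versions of the AUC, Kolmogorov–Smirnov (KS) and precision at $k$ losses, and its generalization bounds hold uniformly over convex combinations of base learners. For decision stumps, this paper finds the best possible bounds of that kind, up to universal constants, for every number of features $p$ and every margin $\theta\le 1/48$. For scores with AUC or KS loss at most $\alpha$, and for precision at $k=\alpha n\le n/4$, the worst-case expected generalization gap has order

$$\min\Big\{\alpha,\sqrt{\alpha\Lambda/N}\Big\},\qquad \Lambda=\frac{\ell}{\theta^2}\log\Big(1+\theta\sqrt{1+p/\ell}\Big),\qquad \ell=\log\frac e\alpha .$$

Here $N$ is the size of the smaller class for AUC and KS, and the sample size $n$ for precision at $k$. For fixed $p$ and $\theta$ in this range, margin-adjusted training precision generalizes exactly when $k/\log n\to\infty$. The original bound needed $k>2n^{3/4}$.

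## 1 INTRODUCTION

Scores used in ranking and screening are often judged by losses that are not averages over sample points. Csillag et al. (2022) introduced ExactBoost to optimize three such losses directly, and justified it with a margin theory.

Let $(X_i,y_i)_{i=1}^n$ be iid with law $P$ on $\mathbb R^p\times\{0,1\}$. Write $P_y$ for the law of $X$ given label $y$, $n_y$ for the number of points with that label, and $\widehat P,\widehat P_y$ for the empirical measures. The losses of a score $S$, and their sample versions with margin $\theta$, are

$$\mathrm{AUC}(S)=(P_1\otimes P_0)\{S(X)\le S(X')\},\qquad \widehat{\mathrm{AUC}}_\theta(S)=(\widehat P_1\otimes \widehat P_0)\{S(X)-\theta\le S(X')\},$$

$$\mathrm{KS}(S)=\inf_t\,[P_0(S>t)+P_1(S\le t)],\qquad \widehat{\mathrm{KS}}_\theta(S)=\min_t\,[\widehat P_0(S>t)+\widehat P_1(S\le t+\theta)],$$

$$\mathrm{P@k}(S)=1-P(y=1,\,S\ge t_\alpha),\qquad \widehat{\mathrm{P@k}}_\theta(S)=1-\widehat P(y=1,\,S\ge \widehat t_\alpha+\theta).$$

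In the last line $\alpha=k/n$, $t_\alpha=\inf\{t:P(S\le t)\ge1-\alpha\}$, and $\widehat t_\alpha$ is the same quantile under $\widehat P$.

ExactBoost uses stumps as base learners. With $m=\min\{n_0,n_1\}$, Theorems 1 and 2 of Csillag et al. bound the AUC and KS gaps by $O(\theta^{-1}\sqrt{\log(2p)/m})$. Their Theorem 3, for P@k, contains an additional term of at least $2n^{-1/4}$. This paper determines how far these bounds can be improved. The answer is governed by

$$\Lambda(\theta,\ell)=\frac{\ell}{\theta^2}\log\Big(1+\theta\sqrt{1+p/\ell}\Big),\tag{1}$$

where $e^{-\ell}$ is roughly the probability mass on which the loss is decided. For $\theta\le1$ there are three regimes.

| Number of features | Order of $\Lambda(\theta,\ell)$ |
|---|---|
| $p\le\ell$ | $\ell/\theta$ |
| $\ell\le p\le \ell/\theta^2$ | $\sqrt{p\ell}/\theta$ |
| $p\ge\ell/\theta^2$ | $(\ell/\theta^2)\log(ep\theta^2/\ell)$ |

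For stumps and $\theta\le1/48$, the contributions are:

- proving matching upper and lower bounds on the AUC and KS gaps at every loss level;
- proving matching bounds on the P@k gap for all $1\le k\le n/4$;
- determining the worst-case AUC and KS loss of scores with zero margin-adjusted loss;
- showing that the right complexity is not a margin dimension times $\ell$: for $p\le\theta^{-2}$, that product is too large by a factor of order $\sqrt{\min\{p,\ell\}}$.

**Related Work.** Margin bounds for voting classifiers go back to Schapire et al. (1998) and Koltchinskii and Panchenko (2002). For misclassification error, Larsen and Schalburg (2025) obtain the complexity $\ell\log|\mathcal H|/\theta^2$ for a finite base class $\mathcal H$. Høgsgaard (2026), improving Høgsgaard and Larsen (2025), replaces $\log|\mathcal H|$ by the VC dimension when the margin loss is zero. These results match the lower bounds of Grønlund et al. (2019, 2020), which use specially constructed base classes. Stumps have VC dimension of order $\log(2p)$. The quantity (1) is always $O(\ell\log(2p)/\theta^2)$, and it is smaller by a factor of order $1/\theta$ when $p$ is bounded.

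The closest work on stumps concerns the $\gamma$-VC dimension of Alon et al. (2021), the largest number of points on which every labeling is realized with margin $\gamma$. For $p\le\gamma^{-2}$, da Cunha et al. (2026) place it between $\sqrt p/\gamma$ and $(\sqrt p/\gamma)\log(p/\gamma)$, up to constants. The appearance of $\sqrt p/\gamma$ is thus due to them, and it corresponds to $\ell=1$ in (1). Most of the work here goes into the joint dependence on $p$ and $\ell$, which is what P@k requires.

**Organization.** Section 2 outlines the argument, Section 3 states the results, and Section 4 concludes. The Supplementary Material contains the proofs.

## 2 OVERVIEW OF THE ARGUMENT

The upper bounds rest on approximating every score within $\theta$, outside a set of mass $e^{-\ell}$, by one of $e^{O(\Lambda)}$ functions. Sampling stumps in proportion to their weights, as in Maurey's method and Schapire et al. (1998), takes $\ell/\theta^2$ samples, which is too many when $p$ is small.

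Instead, a minimax argument selects a few data points, whose coordinates serve as a grid for all $p$ features at once. After thresholds are rounded to the grid, each point is affected by stumps of small total weight. The correction from one grid to a finer one therefore has small variance, and few samples approximate it. A quarter of the weight may be served badly by the grids, and it is handled recursively.

The lower bounds use $D$ groups of $Q$ points, with $D\log Q$ at least a constant times $\Lambda(\theta,\log eQ)$. Any choice of one point per group can be lifted above all the other points with margin $\theta$. Following Grønlund et al. (2019, 2020), the bad score errs on points that the sample underrepresents.

For P@k, the lifted points are negatives with population mass just above $\alpha$, so they fill the top of the population ranking. In the sample they leave vacancies among the top $k$, and positives take those places.

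## 3 THEORETICAL RESULTS

**Notation.** Let $\mathcal S$ be the convex hull of the stumps $\pm\mathbf 1_{[x_j\le\xi]}\pm\mathbf 1_{[x_j>\xi]}$. It is symmetric. It contains the constant $1$ and the indicators of $\{x_j\le\xi\}$, $\{x_j>\xi\}$ and $\{\xi<x_j\le\xi'\}$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. Suprema are assumed measurable, as usual.

For $\ell\ge1$, $\delta\in(0,1)$, $\alpha\in(0,1]$ and a sample size $N$, put

$$\Psi_N(u)=u+C\sqrt{(u+e^{-\ell})\,\varepsilon}+C\varepsilon,\qquad \varepsilon=\frac{\Lambda(\theta,\ell)+\log(1/\delta)}{N},$$

$$\Delta(\alpha,N)=\min\Big\{\alpha,\sqrt{\alpha\,\Lambda(\theta,\log(e/\alpha))/N}\Big\}.$$

Results for $L\in\{\mathrm{AUC},\mathrm{KS}\}$ are conditional on given values $n_0,n_1\ge1$. The worst-case gap at loss level $\alpha$ is

$$\Gamma_L(\alpha)=\sup_{P_0,P_1}\mathbb E\sup_{S\in\mathcal S:\,L(S)\le\alpha}\big(L(S)-\widehat L_\theta(S)\big)_+,$$

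where an empty supremum is zero.

### 3.1 Sharp margin result for AUC loss

**Theorem 1.** *(a) Given $0<\theta\le1$, $\ell\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ every $S\in\mathcal S$ satisfies*

$$\mathrm{AUC}(S)\le\Psi_m\big(\widehat{\mathrm{AUC}}_\theta(S)\big).$$

*(b) If $0<\theta\le1/48$, then $\Gamma_{\mathrm{AUC}}(\alpha)\asymp\Delta(\alpha,m)$ for all $\alpha\in(0,1]$.*

The case $\alpha=1$ is the setting of Csillag et al. (2022). For $\theta\le1/48$, their rate, capped at one, is optimal when $p\ge\theta^{-3}$. When $p\le\theta^{-2}$, the true rate is $\min\{1,\,p^{1/4}/\sqrt{\theta m}\}$.

### 3.2 Sharp margin result for KS loss

**Theorem 2.** *(a) Given $0<\theta\le1$, $\ell\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ every $S\in\mathcal S$ satisfies*

$$\mathrm{KS}(S)\le\Psi_m\big(\widehat{\mathrm{KS}}_\theta(S)\big).$$

*(b) If $0<\theta\le1/48$, then $\Gamma_{\mathrm{KS}}(\alpha)\asymp\Delta(\alpha,m)$ for all $\alpha\in(0,1]$.*

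For both losses, the lower bound persists however large the majority class is.

### 3.3 Sharp margin result for P@k loss

The gap for this loss never exceeds $\alpha=k/n$. Dividing it by $\alpha$ puts it on the usual scale of precision.

**Theorem 3.** *Let $1\le k<n$ be an integer and $\alpha=k/n$.*

*(a) Given $0<\theta\le1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ every $S\in\mathcal S$ satisfies*

$$\mathrm{P@k}(S)\le\widehat{\mathrm{P@k}}_\theta(S)+C\alpha\min\Bigg\{1,\sqrt{\frac{\Lambda(\theta,\log(en/k))+\log(1/\delta)}{k}}\Bigg\}.$$

*(b) If $0<\theta\le1/48$ and $k\le n/4$, then*

$$\sup_P\,\mathbb E\sup_{S\in\mathcal S}\big(\mathrm{P@k}(S)-\widehat{\mathrm{P@k}}_\theta(S)\big)_+\asymp\Delta(\alpha,n).$$

Thus the $n^{-1/4}$ term can be removed, but a logarithm in $n/k$ is unavoidable. In the range of (b), with $p$ and $\theta$ fixed, the gap is $o(\alpha)$ if and only if $k/\log n\to\infty$.

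### 3.4 Zero margin-adjusted loss

**Proposition 1.** *Let $L$ be AUC or KS, $0<\theta\le1/48$ and $m\ge\Lambda(\theta,1)$. Let $\alpha_*\in(0,1]$ be the unique solution of $\alpha m=\Lambda(\theta,\log(e/\alpha))$. Then*

$$\sup_{P_0,P_1}\mathbb E\sup\{L(S):S\in\mathcal S,\ \widehat L_\theta(S)=0\}\asymp\alpha_*.$$

If $m\ge\Lambda(\theta,1)^2$, then $\log(e/\alpha_*)\asymp\log m$. If also $p\theta^2\le\log m$, the rate becomes

$$\alpha_*\asymp\frac{\sqrt{(p+\log m)\log m}}{\theta m}.$$

In this range, using $\log m$ features costs only a constant factor more than using one.

## 4 CONCLUSION

For boosted stumps with $\theta\le1/48$, the single quantity (1) determines the worst-case gaps of AUC, KS and P@k with $k\le n/4$. The lower bounds apply to guarantees that are uniform over scores and distributions, as those of ExactBoost are. They do not assert that its greedy search returns the worst score. The constants have not been optimized, and the analogue of (1) for deeper trees is not addressed here.

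---

# Supplementary Material

## A Proofs and technical results

### A.1 Technical results

Symmetrization, contraction, Sudakov minoration, Gaussian concentration, and the Chernoff, Bernstein and McDiarmid inequalities are used in their textbook forms (Boucheron et al., 2013). Five further facts are needed.

- **(F1)** The standard Gaussian measure of a finite intersection of closed symmetric convex sets is at least the product of their measures (Royen, 2014).
- **(F2)** For Brownian motion $W$ and $u>0$, $-\log\Pr\{\sup_{[0,1]}|W|\le u\}\le C/(e^{u^2/2}-1)$. This combines the small-ball bound $C/u^2$ for $u\le2$ (Li and Shao, 2001) with the reflection principle for $u\ge2$.
- **(F3)** If $Y\sim\mathrm{Bin}(N,\pi)$, $\lambda=N\pi$, $0<\pi,\eta\le1/2$ and $\eta^2\lambda\ge3$, then $\Pr\{Y\le(1-\eta)\lambda\}\ge e^{-9\eta^2\lambda}$ (Klein and Young, 2015).
- **(F4)** Multinomial counts satisfy $\Pr\{Y_1>t,\dots,Y_Q>t\}\le\prod_a\Pr\{Y_a>t\}$ (Joag-Dev and Proschan, 1983).
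- **(F5)** A binomial variable has a median between the floor and the ceiling of its mean (Kaas and Buhrman, 1980).

Concavity of the logarithm gives, for $a\ge1$,

$$a\Lambda(\theta,\ell)\le\Lambda(\theta/a,\ell)\le a^2\Lambda(\theta,\ell),\qquad \Lambda(\theta,\ell)\le\Lambda(\theta,a\ell)\le a\Lambda(\theta,\ell).\tag{2}$$

Also $\Lambda(\theta,\ell)\ge\log2$ when $\theta\le1$. Hence dividing $\theta$ or $\delta$ by a constant only changes the constant in $\Psi$.

The function $\Psi$ is concave, and $\Psi(u)-u$ is increasing. Since $\Psi(u)\le C(u+e^{-\ell}+\varepsilon)$, the composition $\Psi\circ\Psi$ is bounded by $\Psi$ with a larger constant.

#### A.1.1 Covering the convex hull of stumps

Call $\mathcal N$ a $(\theta,\beta)$-cover of a class under $\mu$ if each $f$ in the class has some $g\in\mathcal N$ with $\mu(|f-g|>\theta)\le\beta$.

**Lemma 1.** *For every probability measure $\mu$ on $\mathbb R^p$, $0<\theta\le1$ and $\ell\ge1$, the class $\mathcal S$ has a $(\theta,e^{-\ell})$-cover with $\log|\mathcal N|\le C\Lambda(\theta,\ell)$.*

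*Proof.* Until the last step, let $\theta<1$ and let $\mu$ be uniform on a list of $N$ points, identified with $[N]$. For each feature $j$, fix a total order $\le_j$ on $[N]$ that sorts that feature. Write $[u,v]_j$ and $[u,v)_j$ for its intervals, and call a pair $(j,u)$ a *cut*. Let $\mathcal M$ consist of the functions

$$f(i)=\sum_{(j,u)}\rho(j,u)\mathbf 1_{[u\le_j i]},\qquad \rho\ge0,\quad\sum\rho\le1.$$

On these points, $\mathcal S\subset2(\mathcal M-\mathcal M)$. Fix $f\in\mathcal M$ with weights $\rho$.

*Step 1: reference measures.* For every $s\ge1$ there is a probability measure $\nu_s$ on $[N]$ such that

$$\rho\{(j,u):u\le_j i,\ \nu_s[u,i]_j\le2^{-s}\}\le2^{1-s}\quad\text{for all }i.\tag{3}$$

To see this, consider the continuous convex functions

$$\Phi_i(\nu)=\sum_{(j,u):\,u\le_ji}\rho(j,u)\,\big(2-2^s\nu[u,i]_j\big)_+ .$$

For a fixed cut, averaging the last factor over $i\sim\nu$ gives a right-endpoint Riemann sum of a decreasing function. Therefore

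$$\sum_i\nu(i)\Phi_i(\nu)\le\int_0^\infty(2-2^sz)_+\,dz=2^{1-s}.$$

By the minimax theorem, $\min_\nu\max_i\Phi_i(\nu)=\max_{\nu'}\min_\nu\sum_i\nu'(i)\Phi_i(\nu)\le2^{1-s}$. Each cut counted in (3) contributes at least its weight to $\Phi_i$, so (3) follows.

*Step 2: grids.* Put $x=\theta\sqrt{1+p/\ell}$. Let $a\le b$ be the least nonnegative integers with $2^{-a}\le x$ and $2^{-b}\le\theta$. Set $K_s=3+|s-a|$, so that $\sum_se^{-K_s}<1/4$ and $\sum_sK_s^{-2}<1$.

For $s=1,\dots,b$, draw $K_s2^s$ independent points from $\nu_s$. Let $G_s$ be the set of points drawn at levels up to $s$, with $G_0=\emptyset$. Then $|G_{s+1}|\le CK_s2^s$. For a cut $(j,u)$, let $u_s$ be the first point of $G_s$ at or after $u$ in order $j$, or $\infty$ if there is none.

Call the cut *good* if $\nu_s[u,u_s)_j\le2^{-s}$ for $s=1,\dots,b$. Failure at level $s$ requires the draws at that level to miss the shortest interval starting at $u$ with mass above $2^{-s}$. This has probability at most $e^{-K_s}$. So the grids can be fixed in such a way that the cuts that are not good have total weight at most $1/4$. Then

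$$f=\sum_{s=0}^{b-1}f_s+f_b+\tfrac14f',\qquad f'\in\mathcal M,$$

where $f_s=\sum_{\rm good}\rho(j,u)\mathbf 1_{[u_{s+1},u_s)_j}$ for $s<b$, and $f_b=\sum_{\rm good}\rho(j,u)\mathbf 1_{[u,u_b)_j}$.

If a good cut has $i\in[u,u_s)_j$ with $s\ge1$, then $\nu_s[u,i]_j\le2^{-s}$. By (3), $0\le f_s\le2^{1-s}$, and this is trivial for $s=0$. In particular $f_b\le2\theta$.

*Step 3: sampling.* For $s<b$, let $g_s$ be the average of

$$M_s=\big\lceil5\cdot2^{-s}K_s^4(\ell+K_s)/\theta^2\big\rceil$$

independent interval indicators drawn with their weights in $f_s$. The empty interval receives the remaining probability. Each draw has variance at most $2^{1-s}$ at every point, and $\theta<2^{-s}$. Bernstein's inequality gives

$$\Pr\{|g_s(i)-f_s(i)|>\theta/K_s^2\}\le2e^{-\ell-K_s}.$$

Averaging over $i$ shows that some outcome $g=\sum_{s<b}g_s$ satisfies

$$\mu\big(|f-g-f'/4|>3\theta\big)\le e^{-\ell}.\tag{4}$$

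*Step 4: counting.* We bound the number of functions $g$ that can arise as $f$ varies. Put $M=2^{-a}\ell/\theta^2$ and $R=\max\{4,x^2\}$. The choice of $a$ gives $2^{-a}\le\min\{1,x\}$ and $4^ax^2\le R$. Hence

$$M\log R\le C\Lambda(\theta,\ell),\qquad p2^a\le RM.$$

For $z\ge0$, the set $[N]$ has at most $\exp(zq+Ne^{-z})$ subsets of size at most $q$, because $\sum_Ae^{-z|A|}=(1+e^{-z})^N$. Apply this at level $s$ with $z=\ell+b-s$. The logarithm of the number of grid sequences is at most

$$C\ell K_b2^b+2Ne^{-\ell}\le CM+2Ne^{-\ell},$$

where we used $K_b\le3\cdot2^{b-a}$ and $2^b<2/\theta$.

Given the grids, a nonempty interval $[u_{s+1},u_s)_j$ is determined by $j$ and $u_{s+1}$, since $G_s\subset G_{s+1}$. There are thus at most $J_s=p|G_{s+1}|$ such intervals, and at most $\binom{J_s+M_s}{M_s}$ choices of $g_s$. Here

$$J_s\le CK_s2^{s-a}RM,\qquad M_s\le CK_s^52^{a-s}M.$$

Now use $\log\binom{v+w}{v}\le v\log(e+ew/v)$, whose right side increases in both variables. Take $v=M_s$ if $s\ge a$. Take $v=J_s$ if $s<a$, in which case $R=4$. In both cases

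$$\log\binom{J_s+M_s}{M_s}\le CK_s^6\,2^{-|s-a|}M\log R.$$

Summing over $s$, the function $g$ in (4) lies in a family of log-size at most $C\Lambda(\theta,\ell)+2Ne^{-\ell}$ that does not depend on $f$.

*Step 5: recursion.* Apply (4) successively to $f,f',f'',\dots$, using parameters $(2^r\theta,\ell+r)$ at stage $r=0,1,\dots$, as long as $2^r\theta<1$. Stage $r$ enters with coefficient $4^{-r}$, and the final remainder is at most $\theta$. This gives a $(7\theta,2e^{-\ell})$-cover of $\mathcal M$.

By (2), $\Lambda(2^r\theta,\ell+r)\le2^{-r}(1+r)\Lambda(\theta,\ell)$, so the log-sizes are summable. Consequently $\mathcal S$ has a $(28\theta,4e^{-\ell})$-cover of log-size at most

$$C\Lambda(\theta,\ell)+8Ne^{-\ell}.\tag{5}$$

*Step 6: removing $N$.* This is the extraction argument of Dudley (1978). Let $\mu$ be arbitrary and $\theta\le1$. Suppose $L\ge2$ scores satisfy $\mu(|S-S'|>\theta)>e^{-\ell}$ pairwise. Draw $N=\lceil16e^\ell\log L\rceil$ points from $\mu$. By the Chernoff and union bounds, for some outcome every pair differs by more than $\theta$ on more than $Ne^{-\ell}/2$ of them.

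Apply (5) to these points with parameters $(\theta/56,\ell+7)$. No two of the scores can share an approximant, so

$$\log L\le C\Lambda(\theta,\ell)+8Ne^{-\ell-7}\le C\Lambda(\theta,\ell)+\tfrac12\log L.$$

A maximal family of such scores is the required cover. □

#### A.1.2 Rademacher complexity after truncation

The next proof uses Gaussian measure in the manner of partial coloring arguments (Giannopoulos, 1997). Localized widths of finite convex hulls were studied by Bellec (2019).

**Lemma 2.** *Let $0<\theta\le1$ and let $\phi:\mathbb R\to[0,1]$ be $1/\theta$-Lipschitz. For any $x_1,\dots,x_N\in\mathbb R^p$ and independent uniform signs $\sigma_i$,*

$$\mathbb E\sup_{S\in\mathcal S}\sum_{i=1}^N\sigma_i\phi(S(x_i))\le C\sqrt{N\Lambda(\theta,1)}.$$

*Proof.* The set $V=\{(S(x_i))_i:S\in\mathcal S\}\subset[-1,1]^N$ is convex and symmetric. For a standard Gaussian vector $g$, let

$$w(r)=\mathbb E\sup\{\langle g,v\rangle:v\in V,\ \|v\|_2\le r\sqrt N\}.$$

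Let $K$ be the set of vectors whose partial sums along each of the $p$ feature orders are at most $u\sqrt N$ in absolute value. Then $\langle z,v\rangle\le3u\sqrt N$ for $z\in K$ and $v\in V$. By (F1) and (F2), $-\log\Pr\{g\in K\}\le Cp/(e^{u^2/2}-1)$. Gaussian concentration gives $\Pr\{g\in K\}\le\exp(-\frac12(\mathbb E\,\mathrm{dist}(g,K))^2)$. Therefore

$$w(r)\le3u\sqrt N+Cr\sqrt{Np/(e^{u^2/2}-1)}.$$

Take $u^2=4\log(1+x)$ with $x=r\sqrt{1+p}$. Then $r^2p/(e^{u^2/2}-1)\le x/(2+x)\le\log(1+x)$, so

$$w(r)\le Cr\sqrt{N\Lambda(r,1)}.\tag{6}$$

For $v,v_0\in V$ we have $(v-v_0)/2\in V$. By (6) and Sudakov minoration, the part of $V$ within $2r\sqrt N$ of $v_0$ is covered by $e^{C\Lambda(r,1)}$ balls of radius $r\sqrt N$ centered in $V$. Iterate over the scales $r=2^i\theta$ and use (2). This covers $V$ by $e^{C\Lambda(\theta,1)}$ balls of radius $\theta\sqrt N$ centered in $V$.

On the part of $V$ in one such ball, contraction and comparison with Gaussian signs bound the expected supremum in the lemma by $Cw(\theta)/\theta\le C\sqrt{N\Lambda(\theta,1)}$. By bounded differences, each of these suprema is sub-Gaussian about its mean with variance proxy $N$. Taking the maximum over the balls adds at most $C\sqrt{N\Lambda(\theta,1)}$. □

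#### A.1.3 Empirical versus population tails

**Lemma 3.** *Let $\widehat P$ be the empirical measure of $N$ iid draws of $(X,y)$ from $P$. Fix an event $F$ concerning $(X,y)$, $0<\theta\le1$, $\ell\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $S\in\mathcal S$ and $t\in\mathbb R$,*

$$P(F,\,S\ge t+\theta)\le\Psi_N\big(\widehat P(F,\,S>t)\big),\qquad \widehat P(F,\,S\ge t+\theta)\le\Psi_N\big(P(F,\,S>t)\big).$$

*Proof.* It suffices to treat $t=0$. Indeed, $(S-t)/2\in\mathcal S$ when $|t|\le1$, the case $t>1$ is trivial, and the case $t<-1$ follows from the constant score $1$. Write $\Lambda=\Lambda(\theta,\ell)$ and $H=\Lambda+\log(1/\delta)$.

We first show that, for an independent copy $\widehat P'$, with probability at least $1-\delta$,

$$\widehat P'(F,\,S\ge\theta)\le\Psi_N\big(\widehat P(F,\,S>0)\big)\quad\text{for all }S\in\mathcal S.\tag{7}$$

Condition on the $2N$ points and assign them to the two samples by uniform signs $\tau_i=-\tau_{N+i}$, independent for $i\le N$. Let $\#_\pm(B)$ count the points of $B\cap F$ with sign $\pm1$.

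For $s\ge0$, put $\theta_s=\theta/(8(s+1)^2)$ and $t_s=2\sum_{r<s}\theta_r<\theta/2$. Take a $(\theta_s,e^{-\ell-s})$-cover from Lemma 1 under the uniform measure on the $2N$ points. Given $S$, let $g_s$ be its approximant and define

$$E_s=\{|S-g_s|>\theta_s\},\qquad A_s=\{g_s>t_s+\theta_s\},\qquad B_s=F\cap A_s\setminus\bigcup_{r<s}A_r.$$

Outside $E_s$ we have $\{S>t_{s+1}\}\subset A_s\subset\{S>t_s\}$. This has three consequences:

1. For $s\ge1$, $B_s\subset E_s\cup E_{s-1}$, so $|B_s|\le8Ne^{-\ell-s}$.
2. $\#_-(B_0)\le\#_-(S>0)+2Ne^{-\ell}$.
3. The disjoint sets $B_s$ cover $F\cap\{S>\theta/2\}$, because $E_s$ is empty for large $s$.

The set $B_s$ is determined by $g_0,\dots,g_s$. By (2), it belongs to a family $\mathcal B_s$, independent of the signs, with $\log|\mathcal B_s|\le C(s+1)^6\Lambda$.

Let $\phi$ equal $0$ below $\theta/2$, equal $1$ above $\theta$, and be linear in between. Put $Y_B=\sup_S\sum_{i\in B}\tau_i\phi(S(X_i))$. Apply Lemma 2 separately to the indices $i\le N$ and $i>N$ to get $\mathbb EY_B\le C\sqrt{|B|\Lambda}$.

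The variable $Y_B$ depends on at most $|B|$ independent signs, and each changes it by at most $2$. McDiarmid's inequality and a union bound give, with probability at least $1-\delta$,

$$Y_B\le C(s+1)^3\sqrt{|B|H}\quad\text{for all }s\ge0,\ B\in\mathcal B_s.$$

On this event, the constant score $1$ yields $|B_0|-2\#_-(B_0)\le C\sqrt{|B_0|H}$, so $|B_0|\le4\#_-(B_0)+CH$. The three consequences above now give

$$\#_+(S\ge\theta)-\#_-(S>0)\le\sum_{i\in F}\tau_i\phi(S(X_i))\le\sum_sY_{B_s}\le C\sqrt{(\#_-(S>0)+Ne^{-\ell})H}+CH.$$

This proves (7).

Now suppose $\widehat P$ is such that some $S$ has $P(F,S\ge\theta)>\Psi_N(\widehat P(F,S>0))+1/N$. By (F5), that score violates (7) with conditional probability at least $1/2$. So this event has probability at most $2\delta$. Conditioning on $\widehat P'$ instead gives the same bound for the event that some $S$ has $\widehat P'(F,S\ge\theta)>\Psi_N(P(F,S>0)+1/N)$. Since $1/N\le\varepsilon/\log2$, replacing $\delta$ by $\delta/4$ and enlarging $C$ finishes the proof. □

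#### A.1.4 The configuration for the lower bounds

Stacking blocks along the feature axes follows da Cunha et al. (2026), who use Hadamard blocks. Here the blocks are wide random matrices, analyzed as in Plan and Vershynin (2014). Grønlund et al. (2019) also use random hypotheses to realize sparse labelings.

**Lemma 4.** *Let $0<\theta\le1/48$, let $Q\ge2$ be an integer, and put $\ell=\log(eQ)$. There are $D$ disjoint groups of $Q$ points in $(0,\infty)^p$, with $D\log Q\ge c\Lambda(\theta,\ell)$, such that the following holds. For every set $A$ consisting of at most one point from each group, some $S_A\in\mathcal S$ is at least $2\theta$ on $A$, at most $-2\theta$ on the other points, and zero on $(-\infty,0]^p$.*

*Proof. Step 1: one block.* Fix an integer $d\ge1$ and let

$$T=\{w\in\mathbb R^{dQ}:\|w\|_2=1,\ \|w\|_1\le3\sqrt d\}.$$

Let $\Phi$ be a $q\times dQ$ matrix of independent uniform signs. The fourth-moment bound gives $\mathbb E|(\Phi w)_j|\ge1/\sqrt3$ on $T$. By symmetrization and contraction,

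$$\mathbb E\sup_{w\in T}\Big(\frac1{\sqrt3}-\frac{\|\Phi w\|_1}{q}\Big)\le\frac2{\sqrt q}\,\mathbb E\sup_{w\in T}\langle\zeta,w\rangle,$$

where each coordinate of $\zeta$ is a sum of $q$ independent signs divided by $\sqrt q$.

For $z=\sqrt{2\log Q}$, Hoeffding's inequality gives $\mathbb E(|\zeta_a|-z)_+^2\le4/Q$. Also $\langle\zeta,w\rangle\le3z\sqrt d+\|(|\zeta|-z)_+\|_2$ on $T$. The right side of the display is therefore at most $10\sqrt{d\ell/q}$. So there are a universal $C_1$, an integer $q$ with $2q\le C_1d\ell$, and a matrix with $\|\Phi w\|_1\ge q/2$ on $T$. Append $q$ rows of ones to it.

Let $w$ have $\|w\|_1=1$ and at most $d$ positive entries. If these entries sum to at most $1/3$, the appended rows give $\|\Phi w\|_1\ge q/3$. Otherwise $\|w\|_2\ge1/(3\sqrt d)$, so $w/\|w\|_2\in T$. In both cases $\|\Phi w\|_1/(2q)\ge1/(12\sqrt d)$.

By the minimax theorem, every $\chi\in\{\pm1\}^{dQ}$ with at most $d$ positive entries therefore has some $\lambda\in[-1,1]^{2q}$ with

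$$\chi_a\cdot\frac1{2q}\sum_j\lambda_j\Phi_{ja}\ge\frac1{12\sqrt d}\quad\text{for all }a.\tag{8}$$

*Step 2: combining blocks.* Let $B,r\ge1$ be integers with $C_1d\ell\,2^r\le p$. Index points by $(b,t,a)\in[B]\times[r]\times[dQ]$ and features by $(j,\sigma)\in[2q]\times\{\pm1\}^r$. Point $(b,t,a)$ takes the value $4b+\sigma_t\Phi_{ja}$ in feature $(j,\sigma)$. Unused features equal $1$. For each $(b,t)$, split the $dQ$ points into $d$ groups of size $Q$, so that $D=Brd$.

The function

$$\psi_{b,j,\sigma}(x)=\tfrac12\big(\mathbf 1_{[4b<x_{j,\sigma}\le4b+2]}-\mathbf 1_{[4b-2<x_{j,\sigma}\le4b]}\big)$$

belongs to $\mathcal S$. It equals $\sigma_t\Phi_{ja}/2$ at $(b,t,a)$. It vanishes at points with a different first index and on $(-\infty,0]^p$.

Given $A$, let $\lambda^{b,t}$ satisfy (8) for the signs that mark the points of $A$ with indices $(b,t)$. Let $\sigma^{b,j}$ be a random sign vector with $\mathbb E\sigma^{b,j}_t=\lambda^{b,t}_j$, and set

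$$S_A=\frac1{2qB}\sum_{b,j}\mathbb E\,\psi_{b,j,\sigma^{b,j}}\in\mathcal S.$$

By (8), $S_A$ has the required sign at every point, with absolute value at least $1/(24B\sqrt d)$. Taking $A$ to be a singleton shows that the points are distinct.

*Step 3: parameters.* Put $\kappa=1/(48\theta)\ge1$ and $h=p/(2C_1\ell)$. If $h\ge1$, choose

$$d=\lfloor\min\{h,\kappa^2\}\rfloor,\qquad B=\lfloor\kappa/\sqrt d\rfloor,\qquad r=1+\lfloor\log_2(h/d)\rfloor.$$

These values respect the bound on the number of features and give margin at least $2\theta$. If $h\le\kappa^2$, then $D\ge c\kappa\sqrt h$. If $h>\kappa^2$, then $D\ge c\kappa^2\log(2h/\kappa^2)$. In both cases $D\ge c\Lambda(\theta,\ell)/\ell$.

If $h<1$, then $\Lambda(\theta,\ell)/\ell\le C/\theta$. Take $D=\lfloor1/(6\theta)\rfloor$, the points $(i,1,\dots,1)$ for $i\in[DQ]$, and

$$S_A=2\theta\Big(2\sum_{i\in A}\mathbf 1_{[i-1<x_1\le i]}-\mathbf 1_{[x_1>0]}\Big).$$

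The total weight is at most $2\theta(2D+1)\le1$, so $S_A\in\mathcal S$. Since $\ell\asymp\log Q$, the lemma follows. □

**Remark 1.** For $\gamma\le1/24$, the $\gamma$-VC dimension of stumps has order $\Lambda(\gamma,1)$, which closes the gaps in the stump bounds of da Cunha et al. (2026) in this range. For the lower bound, use Lemma 4 with $Q=2$ and $\theta=\gamma/2$, and keep one point per group. For the upper bound, apply Lemma 2 to the ramp from $-\gamma$ to $\gamma$. If $N$ points admit every labeling with margin $\gamma$, it gives $N/2\le C\sqrt{N\Lambda(\gamma,1)}$.

**Lemma 5.** *Let $Y_1,\dots,Y_Q$ count the occurrences, in $N$ independent trials, of $Q\ge2$ disjoint events of probability $\pi>0$ each. With $\lambda=N\pi$,*

$$\lambda-\mathbb E\min_aY_a\ge c\min\{\lambda,\sqrt{\lambda\log Q}\}.$$

*Proof.* The difference $Y=Y_1-Y_2$ has $\mathbb EY^2=2\lambda$ and $\mathbb EY^4\le2\lambda+12\lambda^2$. By Hölder's inequality, the left side is at least $\frac12\mathbb E|Y|\ge\lambda/\sqrt{1+6\lambda}$. This suffices if $\lambda\le12$ or $\log Q\le27$.

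Otherwise let $\eta=\min\{1/2,\sqrt{\log Q/(9\lambda)}\}$, so that $\eta^2\lambda\ge3$. By (F3), each count is at most $(1-\eta)\lambda$ with probability at least $1/Q$. By (F4), some count is that small with probability at least $1-1/e$. Thus the left side is at least

$$0.6\,\eta\lambda-\mathbb E(Y_1-\lambda)_+\ge0.6\,\eta\lambda-\sqrt\lambda/2\ge0.3\,\eta\lambda.\qquad\square$$

### A.2 Proofs of the results in the paper

**Proof of Theorem 1.** (a) Write $\Psi=\Psi_m$. Apply Lemma 3 with margin $\theta/2$ to each class, using $-S$ for the positives. With probability at least $1-\delta$, for all $S$ and $t$,

$$P_0(S\ge t)\le\Psi\big(\widehat P_0(S>t-\theta/2)\big),\qquad P_1(S\le t)\le\Psi\big(\widehat P_1(S<t+\theta/2)\big).\tag{9}$$

Use the second inequality and then the first, each followed by Jensen's inequality:

$$\mathrm{AUC}(S)\le\Psi\Big((\widehat P_1\otimes P_0)\{S(X)<S(X')+\theta/2\}\Big)\le\Psi\big(\Psi(\widehat{\mathrm{AUC}}_\theta(S))\big).$$

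Enlarging the constant in $\Psi$ proves (a).

(b) A score with loss at most $\alpha$ and a positive gap has margin-adjusted loss at most $\alpha$. Part (a) with $\ell=\log(e/\alpha)$ bounds its gap by

$$\min\{\alpha,\,C\sqrt{\alpha\varepsilon}+C\varepsilon\}\le C\min\{\alpha,\sqrt{\alpha\varepsilon}\}.$$

Integrating over $\delta$ gives the upper bound.

For the lower bound, suppose first that $n_0=m$. Let $P_0$ be uniform on the points of Lemma 4, and let $P_1$ be the point mass at the origin. For every set $A$ allowed in that lemma,

$$\mathrm{AUC}(S_A)=P_0(A),\qquad\widehat{\mathrm{AUC}}_\theta(S_A)\le\widehat P_0(A).\tag{10}$$

Take $Q=\lceil2/\alpha\rceil$, and let $A$ contain a least-sampled point from each group. Then $P_0(A)=1/Q\in[\alpha/3,\alpha]$. Lemma 5 with $\lambda=m/(DQ)$ gives

$$\mathbb E[P_0(A)-\widehat P_0(A)]\ge c\min\Big\{\frac1Q,\sqrt{\frac{D\log Q}{Qm}}\Big\}\ge c\,\Delta(\alpha,m).$$

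If $n_1=m$, exchange the two distributions and use $-S_A$. Then (10) holds with $P_1,\widehat P_1$ in place of $P_0,\widehat P_0$. □

**Proof of Theorem 2.** (a) Let $t^*$ attain $\widehat{\mathrm{KS}}_\theta(S)=u+v$, where $u=\widehat P_0(S>t^*)$ and $v=\widehat P_1(S\le t^*+\theta)$. Applying (9) at $t=t^*+\theta/2$ gives $\mathrm{KS}(S)\le\Psi(u)+\Psi(v)$. This is at most $\Psi(u+v)$ once the constant is doubled.

(b) The upper bound follows from (a) as in Theorem 1. For the lower bound it suffices to check (10) for KS. A threshold $t\ge0$ gives population loss at least $1$. A threshold $t<0$ gives at least $P_0(A)$, with equality at $t=-2\theta$. At that threshold the margin-adjusted sample loss is $\widehat P_0(A)$. With the classes exchanged, the same conclusions hold for $-S_A$ with the threshold $t=0$. □

**Proof of Theorem 3.** (a) Let $\ell=\log(e/\alpha)$ and $\Psi=\Psi_n$. Apply Lemma 3 with margin $\theta/2$, once with $F$ the whole space and once with $F=\{y=1\}$. Put

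$$T=\{S>\widehat t_\alpha+\theta/2\},\qquad T_*=\{S\ge t_\alpha\},\qquad v=P(y=1,\,T).$$

The definition of the quantiles gives $\widehat P(S>\widehat t_\alpha)\le\alpha\le P(T_*)$. Lemma 3 then yields

$$v\le P(T)\le\Psi(\alpha),\qquad\widehat P(y=1,\,S\ge\widehat t_\alpha+\theta)\le\Psi(v).$$

One of $T$ and $T_*$ contains the other, so $P(T\setminus T_*)\le\Psi(\alpha)-\alpha$. Therefore

$$\mathrm{P@k}(S)-\widehat{\mathrm{P@k}}_\theta(S)\le\Psi(v)-v+\Psi(\alpha)-\alpha\le\Psi(\Psi(\alpha))-\alpha\le C\sqrt{\alpha\varepsilon}+C\varepsilon.$$

The gap is also at most $\widehat P(S>\widehat t_\alpha)\le\alpha$, and (a) follows.

(b) Integrating (a) gives the upper bound. For the lower bound, use Lemma 4 with $Q=\lfloor1/(2\alpha)\rfloor\ge2$. By (2), $D\log Q\ge c\Lambda(\theta,\log(e/\alpha))$.

Fix $\beta\in(\alpha,3\alpha/2]$. Give each of the $DQ$ points label $0$ and probability $\beta/D$. The remaining mass is at least $1/4$. Give it label $1$ and spread it uniformly on $(-1,0)\times\{0\}^{p-1}$.

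Let $A$ contain a least-sampled point from each group, and let $Z$ be the number of observations in $A$. Put $U=\min\{n_1,(k-Z)_+\}$. Almost surely there is $\xi\in[-1,0]$ such that exactly $U$ positive observations have $x_1>\xi$. Set

$$S=\tfrac12S_A-\theta\,\mathbf 1_{[x_1\le\xi]}\in\mathcal S.$$

This score is at least $\theta$ on $A$, zero at the $U$ chosen positives, and at most $-\theta$ at all other observations.

Since $P(A)=\beta>\alpha$, we have $t_\alpha\ge\theta$. Every positive point has score at most zero, so $\mathrm{P@k}(S)=1$. If $U>0$, only $Z+U\le k$ observations score above $-\theta$, so $\widehat t_\alpha\le-\theta$. The $U$ chosen positives then clear the sample threshold with margin $\theta$. Hence the gap is at least $U/n$, which is also true when $U=0$.

It remains to bound $\mathbb EU$. We have $U\ge\min\{n_1/k,1\}\,(k-Z)_+$. Adding a negative observation cannot decrease $Z$, so $\mathbb E[(k-Z)_+\mid n_1]$ is nondecreasing in $n_1$. By (F5), $\Pr\{n_1\ge k\}\ge1/2$. Two nondecreasing functions of $n_1$ have nonnegative covariance. Together with Lemma 5 for $\lambda=\beta n/D$, this gives

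$$\mathbb EU\ge\tfrac12(k-\mathbb EZ)\ge c\min\{k,\sqrt{kD\log Q}\}-\tfrac12(\beta-\alpha)n.$$

Divide by $n$ and let $\beta\downarrow\alpha$. □

**Proof of Proposition 1.** Apply part (a) of Theorem 1 or 2 with $\ell=\log(e/\alpha_*)$. With probability at least $1-\delta$, every score with zero margin-adjusted loss has $L(S)\le C\alpha_*+C\log(1/\delta)/m$. Since $1/m\le\alpha_*/\log2$, integration gives the upper bound.

For the lower bound, use the distributions behind (10) with $Q=\lceil K/\alpha_*\rceil$, where $K\ge2$ is a large universal constant. Lemma 4 gives $D\log Q\ge c\alpha_*m$. For $K$ large enough it follows that

$$\lambda=\frac m{DQ}\le\frac{\log Q}{cK}\le\frac12\log Q.$$

Each point is absent from the sample with probability $(1-1/(DQ))^m\ge e^{-2\lambda}\ge1/Q$. By (F4), each group has an absent point with probability at least $1/2$. Let $A$ contain one absent point from every such group. By (10) and its KS version, the associated score has zero margin-adjusted loss and population loss $|A|/(DQ)$. The expectation of this loss is at least $1/(2Q)\ge c\alpha_*$. □
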